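# Quantizer Scheduling with an Informed Selector for Partially Observable Linear Systems: Bounded Average Cost and High-Price Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked controller may have to buy its measurements from a bank of quantizers that differ in resolution, delay and price. Maity and Tsiotras solved the resulting partially observed LQG problem when the innovation is quantized and the quantizer selector cannot see the measurements. We let the selector see them. Certainty equivalence remains optimal, but the best achievable cost changes. Assume a stabilizable and detectable plant with positive definite noise covariances and running weights. If the plant has an eigenvalue outside the unit circle, the cost of their schedule grows exponentially with the horizon. An informed selector that quantizes the same innovations achieves bounded average cost if and only if the number of quantizers exceeds the product of the moduli of those eigenvalues. If this holds, the cheapest quantizer is unique, and all prices are scaled by $s\to\infty$, the optimal average cost is $\lambda^*s+(c^*+o(1))s/\log^2s$. Both constants are computed offline from a Gibbs distribution. We prove corresponding results for an unrestricted quantizer input. For innovation input and a unique cheapest quantizer, we also treat stable and marginally stable plants.

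## 1 Introduction

A controller that receives its measurements over a digital network sees only a finite description of them. A finer description improves regulation, but it costs more and may arrive later. With several quantizers on offer, one must decide which to use at each time and how to act on the data received.

Borkar and Mitter [1] proposed quantizing innovations. Yüksel [2] and Rabi, Ramesh and Johansson [3] showed that certainty equivalence is optimal when the encoder can remove the effect of past controls. The data rate needed for stability is known [4, 5]. Variable-length codes, which may send arbitrarily long words in one step, are studied in [6, 7].

Maity and Tsiotras [8] considered a partially observed plant and a given bank of priced quantizers with unequal delays. Their main result is that a certainty-equivalent controller and an offline schedule, found by a linear program (LP), are jointly optimal. It assumes that the innovation is quantized and that the selector sees only past transmissions. Their companion paper [9] lets the selector see the state of a fully observed plant. The estimator there is updated from the quantizer cell alone, so it does not use what the selection reveals.

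The selection can reveal a great deal, because the index of the quantizer is itself a message. The closest result on priced messages is due to Pearson, Hespanha and Liberzon [10]. For a continuous-time plant, one free symbol and unit cost for the others, they characterize the average consumption that permits stabilization. This is the counterpart of our leading term. Determining the optimal LQG cost beyond that term requires the trade-off between consumption and quadratic cost.

**Contributions.** We remove the information restriction of [8]. For unstable plants we also remove the restriction on the quantizer input. Under Assumption 1 below, we prove the following.

- The controller of [8] keeps its form, and an optimal selector exists (Theorem 4.1). This uses known arguments.
- For unstable plants, we determine exactly when the average cost is bounded (Theorem 4.3). In the class of [8] it never is.
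- When the cheapest symbols alone carry less than the stabilization rate and the full alphabet carries more, we find the first two terms of the optimal average cost at high prices, with exact constants. An explicit policy attains both (Theorem 4.4). This is the main result.
- For innovation input and a unique cheapest quantizer, we find the exponential rate at which the LP schedule becomes optimal on stable plants. We also find the order of the optimal cost on marginally stable plants (Section 5).

Our construction combines zooming [11, 4] with codes of bounded running sum [12]. The converse uses the probability that a random walk stays in a strip [13]. The same mechanism produces the $\log^{-2}$ correction of Brunet and Derrida [14] in front propagation.

Section 2 collects tools and Section 3 states the problem. Section 4 contains the main results, Section 5 the special cases, and Section 6 an example. Section 7 concludes.

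## 2 Preliminaries

Logarithms are natural, $H$ is entropy, and $D(\cdot\|\cdot)$ is relative entropy. We write $\|z\|_N^2=z^\top Nz$, and $|z|_{\mathcal K}$ for the norm whose unit ball is a symmetric convex body $\mathcal K$. Cubes are closed and axis-parallel. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and constants $c>0$, never depend on time, horizon, price scale or policy.

*Fact 1* [15, Chapter 2]. Let $X\in\mathbb R^r$ have a bounded density and finite variance, and let $\mathcal F$ be a finite $\sigma$-field. Put $\mathsf N(X|\mathcal F)=\exp(2\,\mathrm{Ent}(X|\mathcal F)/r)$, where Ent is differential entropy. Then
$$\mathsf N(X|\mathcal F)\le(2\pi e/r)\,\mathsf E|X-\mathsf E[X|\mathcal F]|^2.$$
Conditioning further on a variable with $k$ values divides $\mathsf N$ by at most $k^{2/r}$. If two such vectors are independent given $\mathcal F$, then $\mathsf N(X+X'|\mathcal F)\ge\mathsf N(X|\mathcal F)+\mathsf N(X'|\mathcal F)$.

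*Fact 2* [16, Section X.5]. Brownian motion with variance $v$ per unit time, started inside an interval of length $\ell$, stays there until time $\tau$ with probability $\exp(-(1+o(1))\pi^2v\tau/2\ell^2)$ as $\tau\to\infty$.

A path from the origin with range at most $1$ stays in one of finitely many intervals of length $1+\varepsilon$. Hence the range on $[0,\tau]$ is at most $1$ with probability at most $\exp(-(1-o(1))\pi^2v\tau/2)$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $A_+\in\mathbb R^{r\times r}$ have all eigenvalues outside the unit circle, let $e^h=|\det A_+|$, and fix $k$. There is $c>0$ such that the following holds for large $b$. Let $\mathcal Q$ be a centered cube of volume $V$. Take finitely many cubes of at most $(b+1)^k$ sizes, each of volume at most $e^{b^{3/4}}V$, with total volume at least $(1+e^{-cb})e^{bh}V$. Then they can be translated to cover $A_+^b\mathcal Q+\mathcal Q$.*

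**Lemma 2.** *Let $z_k=Fz_{k-1}+\zeta_k$ with $z_{-1}=0$. Fix a symmetric convex body $\mathcal B$, a number $\Lambda\ge1$ and an integer $m\ge1$. Consider estimates $\hat z_k$, symmetric convex bodies $\mathcal K_k\supset\mathcal B$ and scales $\sigma_k$, with $\hat z_{-1}=0$ and $\sigma_{-1}=1$. Call step $k$ an alarm if*
$$z_k-F\hat z_{k-1}\notin\sigma_{k-1}(F\mathcal K_{k-1}+\mathcal B).$$
*Suppose that:*

1. *At an alarm, $\hat z_k=F\hat z_{k-1}$, $F\mathcal K_{k-1}\subset\Lambda\mathcal K_k$ and $\sigma_k=8\Lambda^2\sigma_{k-1}$.*
2. *Otherwise $z_k-\hat z_k\in\sigma_k\mathcal K_k$, where $\sigma_k=\max(1,\sigma_{k-1}/2)$ if $m\mid k$, and $\sigma_k=\sigma_{k-1}$ if not.*

*Then, with $\mu=\sup_k\mathsf E|\zeta_k|_{\mathcal B}^4$,*
$$\mathsf E|z_k-\hat z_k|_{\mathcal K_k}^2\le1+86m\Lambda^4\mu,\qquad \mathsf P(\text{alarm at }k)\le\Lambda^{-4}+2m\mu .$$

## 3 Problem Formulation

The plant is
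$$X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=CX_t+\nu_t,$$
with $X_t\in\mathbb R^n$ and $Y_t\in\mathbb R^p$. The vectors $X_0\sim\mathcal N(\mu_0,\Sigma_x)$, $W_t\sim\mathcal N(0,\mathcal W)$ and $\nu_t\sim\mathcal N(0,\mathcal V)$ are mutually independent.

There are $M$ quantizers. The $i$-th is a Borel map $g_i$ on $\mathbb R^p$ that takes exactly $\ell_i<\infty$ values. It has an integer delay $d_i\ge0$ and a price $s\lambda_i$, where $0\le\lambda_1\le\dots\le\lambda_M$ and $s>0$.

At time $t$ the selector chooses an index $\theta_t$ and a quantizer input $f_t$. Both are Borel functions of $Y_{0:t}$, $U_{0:t-1}$ and its own past decisions. The packet $\hat\xi_t=(\theta_t,g_{\theta_t}(f_t))$ arrives at time $t+d_{\theta_t}$. As in [8], the index identifies the sending time. The controller's *record* $O_t$ lists, for each $k\le t$, the packet $\hat\xi_k$ if it has arrived and a blank otherwise. The control $U_t$ is any function of $O_t$.

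We consider two architectures. In each, the selector can choose any *symbol* $a_t$ from an alphabet $\mathcal A$.

- **Innovation input.** Here $f_t$ is the Kalman innovation $\xi_t$. We put $a_t=\theta_t$, so $|\mathcal A|=M$.
- **Free input.** Here $f_t$ is unrestricted. We put $a_t=\hat\xi_t$, so $|\mathcal A|=\sum_i\ell_i$.

Let $\lambda(a)$ be the base price of the quantizer that produces $a$, and let $\mathcal A_0$ be the set of cheapest symbols. The cost is
$$J_T=\mathsf E\Big[\sum_{t=0}^{T-1}\big(\|X_t\|_{Q_1}^2+\|U_t\|_R^2+s\lambda(a_t)\big)+\|X_T\|^2_{Q_2}\Big],\qquad Q_2\succeq0 .$$

**Assumption 1** (in force throughout). $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $Q_1,R,\mathcal W,\mathcal V\succ0$.

Let $\mathcal E_T(s)$ be the infimum of $J_T$ minus the optimal cost of the classical LQG problem, which is $O(T)$. Let $\mathcal E_T^{\rm LP}(s)\ge\mathcal E_T(s)$ be the same excess for the solution of [8]. A statement about the *average cost* $j(s)$ is asserted for both the lower and the upper limit of $\mathcal E_T(s)/T$ as $T\to\infty$.

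## 4 Optimal Control and Quantization Selection

### 4.1 The Innovation Process

Put $X_t^u=A^t\mu_0+\sum_{k<t}A^{t-1-k}BU_k$. Kalman filtering of the uncontrolled process $X_t-X_t^u$ gives
$$X_t=X_t^u+Z_t+\Delta_t,\qquad Z_t=AZ_{t-1}+K_t\xi_t,\qquad Z_{-1}=0. \tag{1}$$
Here $K_t$ is the Kalman gain and the $\xi_t\sim\mathcal N(0,M_t)$ are independent. The error $\Delta_t$ is centered and independent of $\xi_{0:t}$.

For any policy, induction shows that the packets and controls up to time $t$ are functions of $\xi_{0:t}$. Conversely, the selector can compute $\xi_{0:t}$, so it can run any such packet rule with any controller.

Define $P_T=Q_2$ and
$$R_t=R+B^\top P_{t+1}B,\quad L_t=R_t^{-1}B^\top P_{t+1}A,\quad N_t=L_t^\top R_tL_t,\quad P_t=Q_1+A^\top P_{t+1}A-N_t .$$
By Riccati theory [17], $(K_t,M_t)\to(K,M_\infty)$ as $t\to\infty$, and $(L_t,N_t)\to(L,N)$ as $T-t\to\infty$. The matrices $(I-KC)A$ and $A-BL$ are stable.

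Choose coordinates in which $A=\mathrm{diag}(A_-,A_0,A_+)$, with spectra inside, on and outside the unit circle. Split $Z_t=(Z_t^-,Z_t^0,Z_t^+)$ and $K$ accordingly. The symbol $\ge$ denotes the last two blocks together. The eigenvector test shows that $(A_\ge,K^\ge)$ is controllable and that the modes of $A_\ge$ are observable through $N^{1/2}$. Put
$$r=\dim Z_t^+,\qquad h=\log|\det A_+| .$$

### 4.2 Implications of Delay

With an informed selector, a blank in the record also carries information. For lower bounds we therefore enlarge the record. Let $G_k=(g_1(\xi_k),\dots,g_M(\xi_k))$ and $\mathcal F_t=\sigma(a_{0:t},G_{0:t})$. This $\sigma$-field is finite and determines $O_t$ in both architectures. Put
$$\bar Z_t=\mathsf E[Z_t|O_t],\qquad D_t=\mathsf E\big|Z_t^\ge-\mathsf E[Z_t^\ge|\mathcal F_t]\big|^2 .$$

**Lemma 3.** *There is $t_0\ge n$ such that $Z_t^+-A_+^nZ_{t-n}^+$ has covariance at least $cI$ for $t\ge t_0$, and such that every policy satisfies*
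$$\sum_{t=t_0}^{T-t_0}D_t\lesssim T+\sum_{t<T}\mathsf E\|Z_t-\bar Z_t\|_{N_t}^2 .$$

For $r\ge1$ and $t\ge t_0$, let $\phi_t$ be the density of $Z_t^+$ given $\mathcal F_t$, and put $S_t=-\log\phi_t(Z_t^+)$. For a positive distribution $\alpha$ on $\mathcal A$, extended to words as a product, define
$$\Pi^\alpha_{t,u}=S_u-S_t+\sum_{k=t+1}^u\big(-\log\alpha(a_k)-h\big).$$

**Lemma 4.** *Let $r\ge1$ and $t\ge t_0$.*

*(a) For $u>t$ and $\mathcal S\subset\mathcal A^{u-t}$, we have $\mathsf E\big[e^{-\Pi^\alpha_{t,u}}1\{a_{t+1:u}\in\mathcal S\}\big]\le\alpha(\mathcal S)$.*

*(b) We have $\mathsf Ee^{-S_t}\lesssim1$, and $\mathsf P(S_t>r\log\varrho+x)\le D_t/\varrho^2+2^re^{-x}$ for all $\varrho,x>0$.*

Both lemmas are proved in Appendix B. Part (b) makes $S_t$ integrable. Part (a), Jensen's inequality and $\max(-x,0)\le e^{-x}$ then give
$$\mathsf E\Pi^\alpha_{t,u}\ge0,\qquad \mathsf E|\Pi^\alpha_{t,u}|\le\mathsf E\Pi^\alpha_{t,u}+2. \tag{2}$$

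### 4.3 Optimal Control Policy

A *table* $\mathsf c$ assigns a point $\mathsf c_t(O)\in\mathbb R^n\cup\{\infty\}$ to each time $t<T$ and each possible record. Given a table, put $v_T=0$ and
$$v_t(z,\xi,\hat\xi_{0:t-1})=\min_{a\in\mathcal A}\Big\{s\lambda(a)+|N_t^{1/2}z-\mathsf c_t(O_t)|^2+\mathsf E\,v_{t+1}(Az+K_{t+1}\xi_{t+1},\xi_{t+1},\hat\xi_{0:t})\Big\}. \tag{3}$$
Here $\hat\xi_t$ and $O_t$ are the packet and record produced by choosing $a$.

**Theorem 4.1 (Optimal Control Policy).** *In both architectures, for all $T$ and $s$,*
$$\mathcal E_T(s)=\min_{\text{packet rules}}\sum_{t<T}\mathsf E\big[\|Z_t-\bar Z_t\|_{N_t}^2+s\lambda(a_t)\big]=\min_{\mathsf c}\mathsf E\,v_0(Z_0,\xi_0). \tag{4}$$
*The minimizers in (3) for an optimal table, together with $U_t=-L_t\mathsf E[X_t|O_t]$, are jointly optimal.*

*Proof.* We follow the separation argument of [2, 3] and the fixed-decoder argument of [18]. Completing squares writes the quadratic part of $J_T$ as a constant plus $\sum_t\mathsf E\|U_t+L_tX_t\|_{R_t}^2$. Since $X_t^u$ is a function of $O_t$, (1) and orthogonality split each term into
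$$\mathsf E\|\Delta_t\|_{N_t}^2+\mathsf E\|Z_t-\bar Z_t\|_{N_t}^2+\mathsf E\|U_t+L_t(X_t^u+\bar Z_t)\|_{R_t}^2 .$$
The constant and the first terms sum to the classical cost. Hold the packet rule fixed as a function of the innovations. The stated controller then removes the third term and leaves the others unchanged.

For a fixed rule, the best table is $N_t^{1/2}\bar Z_t$. For a fixed table, (3) is the Bellman recursion for the best rule. This proves (4) with infima. The tables form a compact space, and $\mathsf Ev_0$ is lower semicontinuous on it by Fatou's lemma and backward induction. So the infima are attained. ∎

### 4.4 Optimal Quantizer Selection Policy

In our notation, the schedule of [8] picks at time $t$ an index that minimizes
$$s\lambda_i-\sum_{u=t+d_i}^{T-1}\mathsf E\big\|A^{u-t}K_t\,\mathsf E[\xi_t|g_i(\xi_t)]\big\|_{N_u}^2. \tag{5}$$
For an informed selector at high prices, its place is taken by a convex program over distributions on $\mathcal A$:
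$$\lambda^*=\min\Big\{\sum_a\alpha(a)\lambda(a):\ H(\alpha)\ge h\Big\}.$$
Suppose that
$$\log|\mathcal A_0|<h<\log|\mathcal A|. \tag{6}$$
The entropy of the Gibbs distribution $q(a)\propto e^{-\beta\lambda(a)}$ decreases strictly from $\log|\mathcal A|$ to $\log|\mathcal A_0|$ as $\beta$ runs over $(0,\infty)$. Fix the unique $\beta$ with $H(q)=h$. The identity
$$\beta\sum_a\big(\alpha(a)-q(a)\big)\lambda(a)=D(\alpha\|q)+H(\alpha)-h \tag{7}$$
shows that $q$ solves the program. Put
$$y(a)=-\log q(a)-h=\beta(\lambda(a)-\lambda^*),\qquad v=\beta^2\,\mathrm{Var}_q(\lambda)>0,\qquad w=\tfrac r2\log s .$$

**Proposition 4.2.** *Let $\lambda:\mathcal A\to\mathbb R$ be any price function satisfying (6), and fix $0<\varepsilon<1/2$. For every large $s$ there is a packet rule, independent of $T$, such that*
$$\sup_t\mathsf E|Z_t-\bar Z_t|^2\le s^{1-\varepsilon/3},\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathsf E\,y(a_t)\le\Big(\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}+o(1)\Big)\frac{\pi^2v}{2w^2}.$$

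The rule is constructed in Appendix C.

**Theorem 4.3 (Bounded Average Cost).** *Let $h>0$ and $s>0$. Then $\mathcal E_T^{\rm LP}(s)\gtrsim e^{2hT/r}$ for large $T$. In contrast, $j(s)<\infty$ if and only if*
$$|\det A_+|<M\quad\text{(innovation input)},\qquad |\det A_+|<\textstyle\sum_i\ell_i\quad\text{(free input)}.$$

*Proof.* Both conditions say that $h<\log|\mathcal A|$. If this holds, apply Proposition 4.2 with one large scale and auxiliary prices that have a unique cheapest symbol. The resulting rule has bounded error, so under the true prices
$$\mathcal E_T(s)\lesssim(1+s)T. \tag{8}$$

For the converse, let $\mathsf N_t=\mathsf N(Z_t^+|\mathcal F_t)$ for $t\ge t_0$. Given $\mathcal F_t$ and $G_{t+1:t+n}$, the vectors $A_+^nZ_t^+$ and $Z_{t+n}^+-A_+^nZ_t^+$ are independent. By Lemma 3 and Fact 1, the conditional entropy power of the second is at least $c$. Applying Fact 1 to their sum, and then conditioning on $a_{t+1:t+n}$, gives
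$$\mathsf N_{t+n}\ge|\mathcal A|^{-2n/r}\big(e^{2nh/r}\mathsf N_t+c\big).$$
If $h\ge\log|\mathcal A|$, then $D_t\gtrsim\mathsf N_t\gtrsim t$ for large $t$. Lemma 3 yields $\mathcal E_T\gtrsim T^2$ for large $T$.

The schedule (5) is deterministic, so for it the factor $|\mathcal A|^{-2n/r}$ is absent. This gives the exponential bound. ∎

**Theorem 4.4 (Optimal Quantizer Selection).** *Assume (6). In either architecture, for arbitrary partitions and delays,*
$$j(s)=\lambda^*s+\Big(\frac{2\pi^2\beta\,\mathrm{Var}_q(\lambda)}{r^2}+o(1)\Big)\frac{s}{\log^2s}\qquad(s\to\infty). \tag{9}$$
*Under optimal policies, every limit point $\bar\alpha$ of $\frac1T\sum_{t<T}\mathsf P(a_t=\cdot)$ satisfies $D(\bar\alpha\|q)=O(\log^{-2}s)$.*

*Proof.* The second term of (9) is $(1+o(1))\,s\pi^2v/(2\beta w^2)$. The upper bound therefore follows from (4) and Proposition 4.2, with $\varepsilon\downarrow0$ sufficiently slowly.

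For the lower bound, take optimal policies and $s\ge1$. Write $\Pi=\Pi^q$ and $T'=T-t_0$. By (8) and Lemma 3,
$$\sum_{t=t_0}^{T'}D_t\lesssim sT. \tag{10}$$
Fact 1 gives $\mathsf ES_{T'}\le O(\log sT)$, and Lemma 4(b) gives $\mathsf ES_{t_0}\ge-O(1)$. Hence
$$\mathsf E\Pi_{t_0,T'}\le\sum_{t<T}\mathsf E\,y(a_t)+O(\log sT). \tag{11}$$
Lemma 4(b), with $x=\sqrt w$ and $\varrho=\sqrt s\,e^{\sqrt w}$, also gives
$$\mathsf P\big(S_t\notin[-\sqrt w,\ w+(r+1)\sqrt w]\big)\lesssim(1+D_t/s)e^{-\sqrt w}. \tag{12}$$

Fix $\tau>0$ and an integer $m$, and let $b=\lfloor\tau w^2/m\rfloor$. Let $\mathcal S$ consist of the words of length $mb$ whose partial sums $\sum_{k\le lb}y(a_k)$, $0\le l\le m$, have range at most $w+(r+4)\sqrt w$. Put $I=-\log q(\mathcal S)$.

Under $q$, the variable $y$ has mean $0$ and variance $v$. By the central limit theorem, $I\to-\log p_{\tau,m}<\infty$ as $s\to\infty$. Here $p_{\tau,m}$ is the probability that the Brownian motion of Fact 2 has range at most $1$ on the grid $\{l\tau/m:0\le l\le m\}$.

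For $t_0\le t\le T'-mb$, let $E_t=\{a_{t+1:t+mb}\in\mathcal S\}$. Lemma 4(a), applied to $\mathcal S$ and to its complement, gives $\mathsf E\exp(-\Pi_{t,t+mb}+I1_{E_t})\le2$. Therefore
$$\mathsf E\Pi_{t,t+mb}\ge I\,\mathsf P(E_t)-\log2. \tag{13}$$

Suppose that $\mathsf E\Pi_{t,t+mb}\le I$. Since $\Pi$ is additive over adjacent intervals, (2) gives $\mathsf E|\Pi_{t,t+lb}|\le I+2$ for $l\le m$. The $l$-th partial sum equals $\Pi_{t,t+lb}-S_{t+lb}+S_t$. So $E_t$ occurs whenever all $|\Pi_{t,t+lb}|\le\sqrt w$ and all $S_{t+lb}$ lie in the interval in (12). By Markov's inequality,
$$\mathsf P(E_t^c)\le\delta_t:=\frac{m(I+2)}{\sqrt w}+O(e^{-\sqrt w})\sum_{l=0}^m\Big(1+\frac{D_{t+lb}}s\Big).$$
With (13) this gives
$$\mathsf E\Pi_{t,t+mb}\ge I(1-\delta_t)-\log2 .$$
The same inequality is trivial if $\mathsf E\Pi_{t,t+mb}>I$.

Now sum over $t$. By (2), the left sides total at most $mb\,\mathsf E\Pi_{t_0,T'}$. By (10), the average of $\delta_t$ tends to $0$ as $s\to\infty$, uniformly over large $T$. Since $mb\sim\tau w^2$, (11) yields
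$$\liminf_{s\to\infty}\ w^2\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathsf E\,y(a_t)\ge\frac{-\log p_{\tau,m}-\log2}{\tau}.$$
Let $m\to\infty$ through powers of two, and then let $\tau\to\infty$. By continuity of paths and Fact 2, the left side is at least $\pi^2v/2$. Dropping the error term in (4) proves the lower bound in (9).

Finally, (2) and the bounds on $\mathsf ES_{t_0}$ and $\mathsf ES_{T'}$ give $-\sum_a\bar\alpha(a)\log\alpha(a)\ge h$ for every positive $\alpha$. Hence $H(\bar\alpha)\ge h$. The last claim now follows from (7) and the upper bound in (9). ∎

### 4.5 Discussion and Remarks

The variable $S_t$ measures the log-volume of the controller's uncertainty. Cheap symbols let it grow and expensive symbols shrink it. Noise keeps it above roughly $0$, and the quadratic cost keeps it below roughly $w$. Confining a random walk of variance $v$ to this strip costs $\pi^2v/2w^2$ nats per step, and a nat is worth $s/\beta$. Their product is the second term of (9).

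**Remark 4.5.** With innovation input, the threshold and both terms of (9) depend on the bank only through its list of prices. The cell $g_i(\xi_t)$ describes only the newest innovation, so old errors must be corrected through the index.

**Remark 4.6.** If $0<h<\log|\mathcal A_0|$, the proof of (8) applied to the alphabet $\mathcal A_0$ gives $j(s)=s\lambda_1+O(1)$. We give no expansion in the boundary case $h=\log|\mathcal A_0|>0$. The exact program (4) has size exponential in $T$, and we do not claim that it can be solved efficiently.

## 5 Special Cases

In this section the input is the innovation, $M\ge2$ and $\lambda_1<\lambda_2$. The proofs are in Appendices D and E.

### 5.1 Stable Plants

Suppose that $A$ has spectral radius less than $1$. For $i\ge2$ put $d_i'=\min(d_1,d_i)$ and
$$\Omega=\sum_{k\ge0}A^kKM_\infty K^\top(A^k)^\top,\qquad \Upsilon_i=\sum_{k\ge d_i'}(A^k)^\top NA^k .$$
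Let $\eta_i$ be the largest eigenvalue of $\Omega^{1/2}\Upsilon_i\Omega^{1/2}$.

**Theorem 5.1.** *Under these conditions, suppose that some $\eta_i>0$. As $s\to\infty$, the lower and upper limits in $T$ of $(\mathcal E_T^{\rm LP}(s)-\mathcal E_T(s))/T$ are both of the form*
$$\exp\Big(-(1+o(1))\,s\min_{i\ge2:\ \eta_i>0}\frac{\lambda_i-\lambda_1}{2\eta_i}\Big).$$

Thus at high prices the LP schedule is strictly suboptimal, but by an exponentially small amount. The delay $d_i'$ appears because a missing cheap packet can announce a selection before the selected packet arrives.

### 5.2 Marginally Stable Plants

**Theorem 5.2.** *Under the conditions stated at the start of this section, let $A$ have spectral radius $1$. Let $\kappa$ be the size of its largest Jordan block on the unit circle. Then $j(s)-s\lambda_1\asymp s^{1-1/(2\kappa)}$ as $s\to\infty$.*

## 6 Numerical Example

The example of [8] satisfies Assumption 1. It has
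$$A=\begin{bmatrix}1.01&0.5\\0&1.1\end{bmatrix},\qquad(\ell_1,\ell_2,\ell_3)=(2,4,8),$$
and prices proportional to $\lambda=(1,2,3)$. Here $r=2$ and $|\det A_+|=1.111<3$. The cost of the LP schedule therefore grows exponentially in $T$, while an informed selector has cost $O(T)$.

For innovation input, solving $H(q)=\log1.111$ gives $\beta\approx3.85$ and $q\approx(0.9787,0.0209,0.0004)$. The two constants in (9) are approximately $1.022$ and $0.42$. For free input, $|\mathcal A_0|=2>1.111$, so $j(s)=s+O(1)$. These values describe the limit $T\to\infty$ followed by $s\to\infty$. They are not estimates for the horizon $T=50$ used in [8].

## 7 Conclusions

Letting the selector see the measurements leaves the control gains unchanged and turns the quantizer index into a priced communication channel. On unstable plants, this channel can reduce the growth of the cost from exponential to linear. Under (6), one Gibbs distribution determines the selection frequencies and two terms of the optimal average cost at high prices. Efficient computation of optimal selectors at moderate prices remains open.

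## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Scale so that $V=1$. Choose $c>0$ with $\mathcal Q\subset e^{-4cb}A_+^b\mathcal Q$ for large $b$, and put $\ell=e^{2cb}$. Then $e^{bh}\ge\ell^{2r}$.

Tile $\mathbb R^r$ by cubes of side $\ell$. The tiles that meet $A_+^b\mathcal Q+\mathcal Q$ lie in $A_+^b\mathcal Q+(1+2\ell)\mathcal Q\subset(1+3/\ell)A_+^b\mathcal Q$. Their number $n_b$ therefore satisfies $n_b\ell^r\le(1+3/\ell)^re^{bh}$.

Put $V'=(\ell+e^{b^{3/4}})^r$. For any one of the given sizes, a tile can be covered by cubes of that size with total volume at most $V'$. While the unused volume is at least $(b+1)^kV'$, some size has unused volume at least $V'$, and another tile can be covered. It is thus enough to have total volume
$$(n_b+(b+1)^k)V'\le(1+e^{b^{3/4}}/\ell)^r\big[(1+3/\ell)^r+(b+1)^k\ell^{-r}\big]e^{bh}\le(1+e^{-cb})e^{bh}.\qquad∎$$

*Lemma 2.* Write $\rho_k=|z_k-\hat z_k|_{\mathcal K_k}$, $n_k=|\zeta_k|_{\mathcal B}$ and $\Gamma=8\Lambda^2$. Let $\Phi_k=\sigma_k$ if $\rho_k\le\sigma_k$, and $\Phi_k=2\Gamma\rho_k^2/\sigma_k$ otherwise. Then $\Phi_k\ge\max(\rho_k,\sigma_k)$ and $\Phi_{-1}=1$.

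At an alarm, $u=\max(\rho_{k-1},n_k)$ exceeds $\sigma_{k-1}$, and $\rho_k\le2\Lambda u$. Both possible values of $\Phi_k$ are then at most $\Gamma u^2/\sigma_{k-1}$. This equals $\Phi_{k-1}/2$ if $u=\rho_{k-1}$, and is at most $\Gamma n_k^2$ otherwise. Without an alarm, $\Phi_k=\sigma_k$.

In all cases $\Phi_k\le\max(1,\Phi_{k-1},\Gamma n_k^2)$, and $\Phi_{k-1}$ may be halved in this bound when $m\mid k$. Therefore
$$\Phi_k^2\le1+\Gamma^2\sum_{l=0}^k4^{-\lfloor(k-l)/m\rfloor}n_l^4,\qquad \mathsf E\Phi_k^2\le1+86m\Lambda^4\mu .$$
An alarm at $k$ requires $n_k>1$ or $\Phi_{k-1}\ge2\Gamma$. Markov's inequality gives the second bound. ∎

## Appendix B. Proofs of Lemmas 3 and 4

*Lemma 3.* The covariance converges to the $n$-step controllability Gramian of $(A_+,K^+M_\infty^{1/2})$, which is positive definite.

For the second claim, let $u=t-n+1$. By observability and convergence, the map
$$z\mapsto\big(N_{u+k}^{1/2}A^k(0,z)\big)_{0\le k<n}$$
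on the block $\ge$ has a uniformly bounded left inverse when $t\le T-t_0$ and $t_0$ is large. The stable component and the increments $K_l\xi_l$ have bounded variance. Hence
$$N_{u+k}^{1/2}A^k(0,Z_u^\ge)=N_{u+k}^{1/2}\bar Z_{u+k}+N_{u+k}^{1/2}(Z_{u+k}-\bar Z_{u+k})+O_{L^2}(1).$$
Apply the left inverse and then $A_\ge^{n-1}$. Each $\bar Z_{u+k}$ is $\mathcal F_t$-measurable, and $Z_t^\ge=A_\ge^{n-1}Z_u^\ge+O_{L^2}(1)$. So $D_t\lesssim1+\sum_{l=u}^t\mathsf E\|Z_l-\bar Z_l\|_{N_l}^2$. Sum over $t$. ∎

*Lemma 4.* Let $F_t=(a_{0:t},G_{0:t})$, and set conditional densities to zero on null atoms.

(a) Replace the realized word by a sum over $\mathcal S$. The random variable in question is then at most
$$\sum_{\mathbf a\in\mathcal S}\alpha(\mathbf a)\,e^{(u-t)h}\,\frac{\phi_u(Z_u^+\mid F_t,G_{t+1:u},\mathbf a)}{\phi_t(Z_t^+\mid F_t)} .$$
Condition on $F_t$ and $\xi_{t+1:u}$. Then $G_{t+1:u}$ is fixed, $Z_t^+$ has density $\phi_t(\cdot|F_t)$, and $Z_u^+$ is an affine function of $Z_t^+$ with absolute Jacobian $e^{(u-t)h}$. By a change of variables, the term indexed by $\mathbf a$ has conditional mean at most $\alpha(\mathbf a)$.

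(b) By Lemma 3, $Z_t^+$ has a uniformly bounded density given $F_{t-n}$. Each value of $F_{t-n}$ has $O(1)$ extensions to a value of $F_t$. Bound $\phi_t(Z_t^+|F_t)$ by the sum over these extensions and integrate. This gives $\mathsf Ee^{-S_t}\lesssim1$.

Next, $Z_t^+$ is farther than $\varrho$ from its conditional mean with probability at most $D_t/\varrho^2$. Within that distance, the set where $\phi_t<\varrho^{-r}e^{-x}$ has conditional probability at most $2^re^{-x}$. ∎

## Appendix C. Proof of Proposition 4.2

Throughout, $s$ is large. We use blocks of length $b=\lceil\sqrt w\rceil$, so that $e^{O(b)}=s^{o(1)}$. For $\mathbf a\in\mathcal A^b$, let $y(\mathbf a)$ be the sum of $y$ over its letters. Put
$$\omega=\frac{\pi(1+\varepsilon)}{(1-\varepsilon)w},\qquad\chi=\frac{\omega^2bv}2\asymp b^{-3},\qquad\gamma=(1+\varepsilon)\chi,$$
$$\psi(x)=\varepsilon+\cos\omega x,\qquad\mathcal I=\{x:|x|\le\pi/\omega,\ \psi(x)\ge\omega^2\}.$$
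On $\mathcal I$ we have $|\omega x|\le\pi/2+\arcsin\varepsilon\le(1+\varepsilon)\pi/2$, and so $|x|\le(1-\varepsilon)w/2$.

The selector keeps a balance $x\in\mathcal I$. To it we attach the centered cube $\mathcal Q(x)\subset\mathbb R^r$ of volume $V(x)=e^{w/2+x}\psi(x)$. Its side lies between $s^{\varepsilon/4-o(1)}$ and $2s^{1/2-\varepsilon/4}$.

**Step 1: the allowed words cover.** Call $\mathbf a$ *allowed at $x$* if $|y(\mathbf a)|\le b^{2/3}$ and $x_{\mathbf a}:=x+\gamma-y(\mathbf a)$ lies in $\mathcal I$. Under $q$, the sum $y(\mathbf a)$ has mean $0$, variance $bv$ and third absolute moment $O(b^{3/2})$. Taylor's formula gives, uniformly in $x$,
$$\sum_{\mathbf a}q(\mathbf a)\psi(x_{\mathbf a})=\psi(x)-\chi\cos\omega x+O(\omega\gamma+\omega^3b^{3/2})=(1-\chi)\psi(x)+\varepsilon\chi+o(\chi).$$
Words with $|y(\mathbf a)|>b^{2/3}$ contribute $O(e^{-cb^{1/3}})=o(\chi)$, by Hoeffding's inequality. For $x\in\mathcal I$, any other disallowed word has $|x_{\mathbf a}|\le\pi/\omega$, and hence $\psi(x_{\mathbf a})<\omega^2=o(\chi)$. The allowed words thus contribute at least $(1-\chi)\psi(x)$.

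Since $e^{-y(\mathbf a)}=e^{bh}q(\mathbf a)$, it follows that
$$\sum_{\mathbf a\text{ allowed}}V(x_{\mathbf a})\ge e^\gamma(1-\chi)e^{bh}V(x)\ge(1+\varepsilon\chi/2)\,e^{bh}V(x).$$
For allowed words, $V(x_{\mathbf a})/V(x)\le2\omega^{-2}e^{\gamma+b^{2/3}}\le e^{b^{3/4}}$. The volume depends only on the letter counts, so there are at most $(b+1)^{|\mathcal A|}$ sizes. By Lemma 1, translates of the cubes $\mathcal Q(x_{\mathbf a})$, one per allowed word, cover $A_+^b\mathcal Q(x)+\mathcal Q(x)$.

**Step 2: the rule.** We use Lemma 2 with $z_k=Z_{kb}^\ge$, $F=A_\ge^b$ and $m=b^5$. Let $\mathcal B=\mathcal B_0\times\mathcal B_+$ be the centered cube of side $s^{\varepsilon/5}$, so that $\mathcal B_+\subset\mathcal Q(x)$ on $\mathcal I$. Let $\mathcal K_k=\mathcal C_k\times\mathcal Q(x_k)$, starting from $\mathcal C_{-1}=\mathcal B_0$ and $x_{-1}=0$.

At time $kb$ the selector computes $u_k=(z_k-F\hat z_{k-1})/\sigma_{k-1}$. It then chooses its next $b$ symbols as follows.

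- *Alarm block* ($u_k\notin F\mathcal K_{k-1}+\mathcal B$). Repeat a fixed cheapest symbol $b$ times. This word has $|y|\asymp b$, so it is never allowed. Put $x_k=x_{k-1}$, $\mathcal C_k=\mathcal B_0$ and $\hat z_k=F\hat z_{k-1}$.
- *Ordinary block* (no alarm, $m\nmid k$). Send a word $\mathbf a$, allowed at $x_{k-1}$, whose cube contains the unstable part of $u_k$. Put $x_k=x_{k-1}+\gamma-y(\mathbf a)$ and $\mathcal C_k=A_0^b\mathcal C_{k-1}+\mathcal B_0$.
- *Refresh block* (no alarm, $m\mid k$). Put $x_k=x_{k-1}$ and $\mathcal C_k=\mathcal B_0$. Cover $F\mathcal K_{k-1}+\mathcal B$ by translates of $\frac12\mathcal K_k$, labelled by distinct words other than the alarm word. Send the label of one that contains $u_k$.

In the last two cases, $\hat z_k$ is $F\hat z_{k-1}$ plus $\sigma_{k-1}$ times the center of the chosen translate. In an ordinary block the marginal component of that center is zero. Scales are updated as in Lemma 2. The coverings are fixed in advance for each word history, so the controller can reproduce every update.

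Powers of $A_0$ grow polynomially, and $\mathcal C_k$ is reset at least once every $m$ blocks. So $\mathcal C_k$ and $A_0^b\mathcal C_k$ lie in $b^{O(1)}\mathcal B_0$. By Lemma 1, a refresh needs at most $e^{bh}b^{O(1)}$ labels. These are available because $h<\log|\mathcal A|$.

The hypotheses of Lemma 2 now hold with $\Lambda=e^{c_1b}$ for a large constant $c_1$, and with $\mu\le s^{-4\varepsilon/5+o(1)}$. Therefore $\mathsf E|z_k-\hat z_k|^2_{\mathcal K_k}\le2$, and each block is an alarm with probability at most $2\Lambda^{-4}$.

**Step 3: error and price.** At time $t$ the controller knows some $\hat z_k$, $k\ge-1$, with $0\le t-kb\le2b+\max_id_i$. Estimate $Z_t^\ge$ by $A_\ge^{t-kb}\hat z_k$ and $Z_t^-$ by zero. Since $\mathcal K_k$ has radius $O(s^{1/2-\varepsilon/4})$, the mean-square error is at most $e^{O(b)}s^{1-\varepsilon/2}\le s^{1-\varepsilon/3}$. The conditional mean does no worse.

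The balance stays in $\mathcal I$. Hence, among the first $k$ blocks, the ordinary ones have total $y$ at most $k\gamma+w$ on every path. Every other block contributes $O(b)$. The long-run mean of $y$ is thus at most
$$\gamma/b+O(1/m+\Lambda^{-4})=(1+\varepsilon)\omega^2v/2+o(w^{-2}).\qquad∎$$

## Appendix D. Proof of Theorem 5.1

The matrices $M_k$ lie in a compact set of positive definite matrices, and there are finitely many non-null cells. So the conditional moments of $\xi_k$ of any fixed order, given $g_1(\xi_k)$ or $G_k$, are uniformly bounded. Its conditional covariances are at least $cI$.

The sum in (5) is bounded, so for large $s$ the LP always picks quantizer $1$. Its estimation error is
$$e_t=\sum_{k\le t}A^{t-k}K_k\tilde\xi_{k,t},\qquad\tilde\xi_{k,t}=\xi_k-1\{k\le t-d_1\}\,\mathsf E[\xi_k|g_1(\xi_k)],$$
and $Z_t-e_t$ is bounded. Fix $0<\varepsilon<1/2$.

**Upper bound on the gain.** Take any rule and put $p_k=\mathsf P(\theta_k\ne1)$. Let $\mathcal H_t$ be generated by $O_t$ and by $g_1(\xi_k)$ for $k\le t-d_1$. Since $Z_t-e_t$ is $\mathcal H_t$-measurable, the saving in error at time $t$ is at most $\mathsf E\|\mathsf E[e_t|\mathcal H_t]\|_{N_t}^2$.

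Call $k$ *exposed at $t$* if $\theta_k\ne1$ and $k+d'_{\theta_k}\le t$. This can be read from $O_t$. An unexposed entry of $O_t$ is $(1,g_1(\xi_k))$ if $k\le t-d_1$, and is blank otherwise. Let $\tau$ be the last exposed time, or $-1$ if there is none. Split $e_t=e_t'+e_t''$ into the terms with $k\le\tau$ and those with $k>\tau$.

On $\{\tau\ge0\}$ we have $e_t'=A^{t-\tau}(Z_\tau+O(1))$. With $\Upsilon_{k,i}=\sum_{t=k+d_i'}^{T-1}(A^{t-k})^\top N_tA^{t-k}$, this gives
$$\sum_t\mathsf E\|e_t'\|_{N_t}^2\le\sum_k\mathsf E\Big[1\{\theta_k\ne1\}\big((1+\varepsilon)\|Z_k\|_{\Upsilon_{k,\theta_k}}^2+O(1)\big)\Big].$$

To bound $e_t''$, fix $k\le t$ and let $E=\{\tau<k\}$. Let $\mathcal G$ be generated by $\xi_{0:k-1}$ and by $g_1(\xi_l)$ for $l\le t-d_1$. On $E$, the data in $\mathcal H_t$ are functions of the data in $\mathcal G$. Also $\mathsf E[\tilde\xi_{k,t}|\mathcal G]=0$. Two uses of the Cauchy–Schwarz inequality give
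$$\mathsf E\big|\mathsf E[\tilde\xi_{k,t}1_E|\mathcal H_t]\big|^2\le\mathsf E\frac{\big|\mathsf E[\tilde\xi_{k,t}(1_E-\mathsf P(E|\mathcal G))\,|\,\mathcal G]\big|^2}{\mathsf P(E|\mathcal G)}\lesssim\mathsf P(E^c)\le\sum_{l=k}^tp_l,$$
with $0/0=0$. Since $\|A^k\|$ decays geometrically, $\sum_t\mathsf E|\mathsf E[e_t''|\mathcal H_t]|^2\lesssim\sum_lp_l$.

Combining the two parts and subtracting the extra price,
$$\mathcal E_T^{\rm LP}-\mathcal E_T\le\sum_{k<T}\sum_{i\ge2}\mathsf E\Big[(1+\varepsilon)^2\|Z_k\|_{\Upsilon_{k,i}}^2+O(1)-s(\lambda_i-\lambda_1)\Big]_+ .$$
Divide by $T$ and let $T\to\infty$. Then $Z_k$ is replaced by $Z\sim\mathcal N(0,\Omega)$ and $\Upsilon_{k,i}$ by $\Upsilon_i$. We have $\mathsf E\exp(x\|Z\|_{\Upsilon_i}^2)<\infty$ whenever $2x\eta_i<1$. Chernoff's bound and $\varepsilon\downarrow0$ give the upper estimate.

**Lower bound on the gain.** Take the minimizing $i$. Choose $u$ with $u^\top\Omega u=1$ and $\|\Omega u\|_{\Upsilon_i}^2=\eta_i$. Choose $m$ so that the first $m$ terms of the series $\Upsilon_i$ supply at least $(1-\varepsilon)\eta_i$ of this value. Define $x>0$ by $(1-2\varepsilon)\eta_ix^2=s(\lambda_i-\lambda_1)$.

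At times $k$ divisible by $m$, use quantizer $i$ on the event $E_k=\{u^\top Z_k\ge x\}$. In all other cases use quantizer $1$. The controller forms the LP estimate with missing terms set to zero. On $E_k$ it adds $xA^{t-k}\Omega u$ for $k+d_i'\le t<k+d_i'+m$. These windows are disjoint.

For large $k$ and all $t\ge k$, Gaussian conditioning gives
$$\mathsf E[e_t|E_k]=xA^{t-k}\Omega u+O(1),\qquad\mathsf E\big[|e_t|\,\big|\,E_k\big]=O(x).$$
When $T-k$ is also large, the correction therefore saves at least $\mathsf P(E_k)((1-\varepsilon)\eta_ix^2-O(x))$. The missing terms are bounded and decay geometrically, so each costs $O(x)\mathsf P(E_k)$. After the extra price, the gain per $m$ steps is at least $\mathsf P(E_k)(\varepsilon\eta_ix^2-O(x))$. Finally, $\lim_k\mathsf P(E_k)=e^{-(1+o(1))x^2/2}$. Let $\varepsilon\downarrow0$. ∎

## Appendix E. Proof of Theorem 5.2

**Upper bound.** Let $b=\lceil s^{1/(2\kappa)}\rceil$. Put $A_0$ in real Jordan form, so that a coordinate at level $l\le\kappa$ is driven only by levels $l$ and $l-1$. Let $\mathcal B$ be the centered box with side $b^{l-1/2}$ at level $l$. Then $A_0^t\mathcal B\subset O(1)\mathcal B$ for $t\le3b$. The noise accumulated over at most $3b$ steps has bounded moments in $|\cdot|_{\mathcal B}$.

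Use the rule of Appendix C with $m=1$ and $\mathcal K_k=\mathcal B$, so that only alarm and refresh blocks occur. Only $O(1)$ words are needed. Choose all of them, including the alarm word, to have exactly one letter different from $1$. Lemma 2 applies with $\Lambda,\mu=O(1)$. The mean-square error is $O(b^{2\kappa-1})$ and the extra price per step is $O(s/b)$. Both are $O(s^{1-1/(2\kappa)})$.

**Lower bound.** By the upper bound, for large $T$ an optimal rule has $\bar p:=\frac1T\sum_t\mathsf P(\theta_t\ne1)\lesssim s^{-1/(2\kappa)}$.

Now let $b$ be any large integer. Take a left Jordan chain $u_1,\dots,u_\kappa$ of $A_0$, with eigenvector $u_1$. Controllability gives $u_1^*K^0\ne0$. So $|u_\kappa^*A_0^lK^0|\gtrsim l^{\kappa-1}$ for large $l$, and $\sum_{l<b}\|A_0^lK_{t-l}^0\|^2\gtrsim b^{2\kappa-1}$ for large $t$.

Let $E_t$ be the event that $\theta_{t-b+1}=\dots=\theta_t=1$, and let $\mathcal G=\sigma(\xi_{0:t-b},G_{0:t})$. On $E_t$, the estimate $\mathsf E[Z_t^0|\mathcal F_t]$ equals a $\mathcal G$-measurable vector $\hat z$. Given $\mathcal G$, the error $Z_t^0-\hat z$ is a constant plus the sum of the independent centered vectors $A_0^lK_{t-l}^0(\xi_{t-l}-\mathsf E[\xi_{t-l}|G_{t-l}])$, $l<b$.

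By the moment bounds at the start of Appendix D, the conditional second moment of this error is $\gtrsim b^{2\kappa-1}$. Its fourth moment is at most a constant times the square of the second. The Paley–Zygmund inequality gives $\mathsf P(|Z_t^0-\hat z|^2\ge cb^{2\kappa-1})\ge c$. Hence
$$D_t\ge cb^{2\kappa-1}\big(c-\mathsf P(E_t^c)\big).$$
The time average of $\mathsf P(E_t^c)$ is at most $b\bar p$. Take $b=\lfloor c's^{1/(2\kappa)}\rfloor$ with $c'$ so small that $b\bar p\le c/2$. The average of $D_t$ is then $\gtrsim s^{1-1/(2\kappa)}$. Lemma 3 and (4) complete the proof. ∎
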